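# A SHORT PROOF OF THE DU–HO THEOREM ON POLYNOMIAL OPTIMIZATION OVER SOME UNBOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be defined by polynomial inequalities $f_i\le r_i$, where $f_i(0)=0<r_i$ and the exponents of the $f_i$ generate a unimodular cone. Under a growth condition and a density condition, Du and Ho proved that a monomial substitution replaces $K$ by a compact set and preserves the infimum of every polynomial bounded on $K$. We give a short, self-contained proof. It replaces their analysis of Newton polyhedra and logarithmic polyhedra by the fact that a Laurent polynomial bounded near the origin is a polynomial. It also shows that compactness does not require the density condition.

## 1. Introduction

Lasserre's semidefinite hierarchy [4] approximates the minimum of a polynomial on a compact basic semi-algebraic set. Noncompact sets need an additional device, such as the Archimedean hypothesis involving the objective function in [3]. Ha and Ho [2] used unimodular cones of exponents to transfer positivity certificates from compact to noncompact sets. Du and Ho [1] applied this idea to optimization.

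Their setting is as follows. Let $F=\{f_1,\dots,f_m\}\subset\mathbb R[X_1,\dots,X_n]$ and
$$K=[F\le r]:=\{X\in\mathbb R^n\mid f_1(X)\le r_1,\dots,f_m(X)\le r_m\}.$$
As in [1], *our standing assumption is that $f_i(0)=0<r_i$ for all $i$.* Suppose that the exponents of $F$ generate a unimodular cone, with generator matrix $A$. The substitution $U=X^A$ then turns the inequalities defining $K$ into polynomial inequalities defining a set $\widetilde K$. The main theorem of [1], Theorem 3.1 there, also assumes a growth condition on $F$ and that $\widetilde K\cap(\mathbb R^*)^n$ is dense in $\widetilde K$. It asserts that $\widetilde K$ is compact, and that each polynomial $f$ bounded on $K$ becomes a polynomial $\widetilde f$ with $\inf_K f=\inf_{\widetilde K}\widetilde f$.

The only earlier proof known to us is the one in [1]. Its main task is to determine the polynomials bounded on $K$, and this is done before changing variables. Young's inequality on the Newton polyhedron of $F$ and the growth condition are used to compare $K$ with two logarithmic polyhedra, that is, sets defined by bounds on monomials. The polynomials bounded on those sets are then obtained by quoting [2, Proposition 3.3]. A description of the same kind is derived from toric completions in [6, Corollary 2.16].

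We change variables first and allow negative exponents. Every polynomial $f$ then becomes a Laurent polynomial $\widetilde f$, and $\widetilde K$ is a neighborhood of the origin. If $f$ is bounded on $K$, then $\widetilde f$ is bounded near the origin, so it has no negative exponents. This removes the Newton polyhedron, Young's inequality, both comparisons and the quoted proposition. No outside result takes their place. We do not recover the part of [1, Proposition 2.2] about non-unimodular cones, which the main theorem does not need.

The substitution and the final density step are those of [1]. The principle that boundedness excludes poles is standard. Plaumann and Scheiderer prove a general form of it in [5, Lemma 3.5] and use it in blow-up coordinates in [6, Example 1.5]. The product estimate for monomials in Lemma 3.1 below is also standard; compare the proof of [6, Lemma 2.14]. Our contribution is the observation that, after the substitution, these elementary facts suffice.

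Section 2 introduces the substitution and shows that $\widetilde f$ is a polynomial. Section 3 completes the proof and then describes what happens when the density condition fails.

## 2. Polynomials bounded on the feasible set

Put $T=(\mathbb R^*)^n$, the dense set of points with no zero coordinate. For $f=\sum_b f_bX^b$, write $\operatorname{supp}(f)=\{b\mid f_b\ne0\}$. For a finite set $W\subset\mathbb N^n$, let $C(W)$ be the cone of its nonnegative real linear combinations, and put $C(F)=C\big(\bigcup_i\operatorname{supp}(f_i)\big)$.

### 2.1. Unimodular cones and monomial coordinates

From now on $C(F)$ is *unimodular*: it is generated by the columns $\alpha^1,\dots,\alpha^n\in\mathbb N^n$ of a matrix $A$ with $\det A=1$. Define
$$\Phi:\mathbb R^n\to\mathbb R^n,\qquad \Phi(X)=X^A:=(X^{\alpha^1},\dots,X^{\alpha^n}).$$
We have $(X^A)^\beta=X^{A\beta}$ for $X\in T$ and $\beta\in\mathbb Z^n$, and $A^{-1}$ has integer entries. Hence $\Phi$ maps $T$ bijectively onto itself, with inverse $U\mapsto U^{A^{-1}}$. Moreover, *every* polynomial $f=\sum_b f_bX^b$ satisfies
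$$f=\widetilde f\circ\Phi\ \text{ on }T,\qquad\text{where }\ \widetilde f(U):=\sum_b f_b\,U^{A^{-1}b}.\tag{1}$$

The Laurent polynomial $\widetilde f$ is a polynomial exactly when $A^{-1}b\ge0$ for all $b\in\operatorname{supp}(f)$, that is, when $\operatorname{supp}(f)\subset C(F)$. In that case (1) holds on all of $\mathbb R^n$ by continuity. This applies to each $f_i$, so the closed set
$$\widetilde K:=\{U\in\mathbb R^n\mid \widetilde f_1(U)\le r_1,\dots,\widetilde f_m(U)\le r_m\}$$
satisfies
$$\widetilde K\cap T=\Phi(K\cap T)\subset\Phi(K)\subset\widetilde K.\tag{2}$$

### 2.2. Boundedness excludes negative exponents

**Proposition 2.1.** *Let $C(F)$ be unimodular. If $f\in\mathbb R[X]$ is bounded on $K$, then $\widetilde f$ is a polynomial.*

*Proof.* Since $\widetilde f_i(0)=0<r_i$ for all $i$, the set $\widetilde K$ contains a cube $(0,\delta)^n$ with $\delta>0$. By (1) and (2), $\widetilde f$ is bounded on this cube.

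Suppose that some variable, say $U_1$, has lowest exponent $-d<0$ in $\widetilde f$. The coefficient $h$ of $U_1^{-d}$ is a nonzero Laurent polynomial in the other variables, so $h(u)\ne0$ for some $u\in(0,\delta)^{n-1}$. As $t\downarrow0$, we get $t^d\widetilde f(t,u)\to h(u)\neq 0$. Thus $|\widetilde f(t,u)|\to\infty$, a contradiction. $\square$

## 3. Polynomial optimization

The growth condition is taken from [1, Definition 2.1].

**Definition 3.1.** Given a finite set $W\subset\mathbb N^n\setminus\{0\}$, we call $F$ *$W$-asymptotic* if there are $c,R>0$ such that
$$c\,|X^w|\le\max_i f_i(X)\qquad\text{whenever } w\in W\text{ and }\|X\|\ge R.\tag{3}$$

The next statement contains [1, Theorem 3.1], where the density condition (4) is assumed for compactness as well.

**Theorem 3.1.** *Let $K=[F\le r]$ with $f_i(0)=0<r_i$ for all $i$. Suppose that $F$ is $W$-asymptotic and that $C(W)=C(F)$ is unimodular. Then $\widetilde K$ is compact, and $\widetilde f$ is a polynomial for every polynomial $f$ bounded on $K$. If in addition*
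$$\widetilde K=\overline{\widetilde K\cap T},\tag{4}$$
*then every such $f$ satisfies*
$$\inf_K f=\inf_{\widetilde K}\widetilde f.$$

We begin with compactness.

**Lemma 3.1.** *If $F$ is $W$-asymptotic and $C(W)=C(F)$ is unimodular, then $\widetilde K$ is compact.*

*Proof.* Consider the open sets
$$G=\{X\mid f_i(X)<r_i+1\ \ \forall i\},\qquad \widetilde G=\{U\mid \widetilde f_i(U)<r_i+1\ \ \forall i\}.$$
Each $X^w$ with $w\in W$ is bounded on $G$, by (3) for $\|X\|\ge R$ and by continuity for $\|X\|\le R$. For each $j$, write $\alpha^j=\sum_{w\in W}\lambda_w w$ with $\lambda_w\ge0$. Then
$$|X^{\alpha^j}|=\prod_{w\in W}|X^w|^{\lambda_w}$$
is bounded on $G\cap T$. Hence $\Phi(G\cap T)=\widetilde G\cap T$ is bounded. This set is dense in the open set $\widetilde G$, so $\widetilde G$ is bounded and its closed subset $\widetilde K$ is compact. $\square$

*Proof of Theorem 3.1.* The first two assertions are Lemma 3.1 and Proposition 2.1. By (2) and (4), $\Phi(K)$ is dense in $\widetilde K$. Since $\widetilde f$ is continuous and $f=\widetilde f\circ\Phi$ on $\mathbb R^n$,
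$$\inf_K f=\inf_{\Phi(K)}\widetilde f=\inf_{\widetilde K}\widetilde f.\qquad\square$$

### 3.1. The optimal value without the density condition

This subsection is not needed for Theorem 3.1. It identifies the value of the compact problem whether or not (4) holds.

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.1 other than (4), and put $K_\varepsilon=\{X\mid f_i(X)\le r_i+\varepsilon\ \ \forall i\}$. Every polynomial $f$ bounded on $K$ satisfies*
$$\min_{\widetilde K}\widetilde f=\lim_{\varepsilon\downarrow0}\ \inf_{K_\varepsilon}f.$$

*Proof.* For $\varepsilon>0$, the set $\widetilde K_\varepsilon=\{U\mid\widetilde f_i(U)\le r_i+\varepsilon\ \ \forall i\}$ is compact by Lemma 3.1. Its interior contains $\widetilde K$, so $\widetilde K\subset\overline{\widetilde K_\varepsilon\cap T}$. Applying (2) to $K_\varepsilon$ gives $\widetilde K\subset\overline{\Phi(K_\varepsilon)}\subset\widetilde K_\varepsilon$. As $\widetilde f$ is a polynomial,
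$$\min_{\widetilde K_\varepsilon}\widetilde f\ \le\ \inf_{K_\varepsilon}f\ \le\ \min_{\widetilde K}\widetilde f.$$
As $\varepsilon\downarrow0$, the compact sets $\widetilde K_\varepsilon$ decrease to $\widetilde K$, so the left side converges to the right side. $\square$

**Example 1.** Condition (4) cannot be dropped from the last assertion of Theorem 3.1. Take the single constraint
$$F(x,y)=x^2+x^2y^2\,(8-5x^2y^2+x^4y^4)\le4.$$
Since $8-5s+s^2\ge1$ for all real $s$, we have $F\ge x^2+x^2y^2$. Thus $F$ is $W$-asymptotic for $W=\{(2,0),(2,2)\}$. The cone $C(W)=C(F)$ is generated by $(1,0)$ and $(1,1)$, so it is unimodular, $\Phi(x,y)=(x,xy)$, and
$$\widetilde K=\{(u,v)\mid u^2+(v^2-1)(v^2-2)^2\le0\}.$$
The only points of $\widetilde K$ with $|v|>1$ are $(0,\pm\sqrt2)$, and neither lies in the image of $\Phi$. If $|v|<1$ and $u\ne0$ is small enough, then $(u,v)=\Phi(u,v/u)$ lies in $\Phi(K)$. Hence $f=xy$ is bounded on $K$, $\widetilde f=v$, and
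$$\inf_K f=-1,\qquad\min_{\widetilde K}\widetilde f=-\sqrt2.$$

## References

[1] T. T. Du, T. M. Ho: *Polynomial optimization on some unbounded closed semi-algebraic sets,* preprint dated November 2, 2018.

[2] H.-V. Ha, T. M. Ho: *Positive polynomials on nondegenerate basic semi-algebraic sets,* Adv. Geom. **16** (2016), 497–510. Proposition 3.3 is cited as quoted in [1, Lemma 2.1].

[3] V. Jeyakumar, J. B. Lasserre, G. Li: *On polynomial optimization over non-compact semi-algebraic sets,* J. Optim. Theory Appl. **163** (2014), 707–718.

[4] J. B. Lasserre: *Global optimization with polynomials and the problem of moments,* SIAM J. Optim. **11** (2001), 796–817.

[5] D. Plaumann, C. Scheiderer: *The ring of bounded polynomials on a semi-algebraic set,* Trans. Amer. Math. Soc. **364** (2012). Numbering as in arXiv:1002.1870.

[6] D. Plaumann, C. Scheiderer: *Toric completions and bounded functions on real algebraic varieties,* J. London Math. Soc. **94** (2016). Numbering as in arXiv:1507.03034.
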